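\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\bm{y}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Er}{\mathcal{E}}

\title{\MakeUppercase{The stationarity boundary of network double autoregression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A double autoregression (DAR) can be strictly stationary with only fractional moments. This paper determines how much of that parameter space remains when many such series are linked by a network. A number $D\in[0,2]$, called the network dimension, is computed from the adjacency matrix and the network volatility coefficient. When individual links are weak, the network DAR model is stationary if an isolated node has a finite moment of order above $D$, and explosive if its moments stop below $D$. The undecided margin tends to zero with the link strength, uniformly over all directed networks of all sizes. The rate of explosion is also identified. Lag orders are arbitrary, and the innovations need not be Gaussian or symmetric. Two-sided bounds for the critical network effect follow on every network. Finally, for fixed parameters and large degrees, the boundary of strict stationarity is shown to be the finite-variance boundary.
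\end{abstract}

\section{Introduction}

Conditionally heteroscedastic models, beginning with the ARCH model of Engle (1982), can be strictly stationary without having a finite variance (Nelson, 1990). The double autoregressive (DAR) model makes the most of this fact. It can be stationary even when its mean equation has a unit root (Borkovec and Kl\"uppelberg, 2001), and its quasi-maximum likelihood estimator is asymptotically normal under a fractional moment (Ling, 2004, 2007). For one series the stationarity region is well understood. Cline and Pu (2004) describe it, together with the range of finite moments, for general orders and innovations.

For many series, the network autoregression of Zhu et al.\ (2017) keeps the number of parameters fixed by letting each node respond to the average of its neighbours. The same device gives the network GARCH model (Zhou et al., 2020) and nonlinear network autoregressions (Armillotta and Fokianos, 2023). Stationarity of these models is obtained from contraction conditions, which imply finite first or second moments.

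Li and Wang (2024) introduced the network double autoregression (NDAR) to carry the advantages of the DAR model into high dimensions. Their inference assumes strict stationarity and a fractional moment. Their sufficient condition for this assumption, derived from Lu and Jiang (2001), is again a first-moment contraction. It excludes unit roots, and it forces the network effect to vanish as the largest in-degree grows. For Gaussian innovations one can pass to a random coefficient model and its Lyapunov exponent (Bougerol and Picard, 1992; Ling, 2007), but this does not show how the answer depends on the network. For general innovations no such linear representation is available. It has therefore remained open whether the large parameter space of the DAR model exists on large networks.

The closest predictions come from physics. Daido (1984) observed that very weak coupling can shift a Lyapunov exponent substantially. Cecconi and Politi (1997) studied this effect on lattices by tree approximations based on Derrida and Spohn (1988). For linear random multipliers on the complete graph, Takeuchi et al.\ (2011) and Velasco et al.\ (2021) argued that the limiting growth rate exceeds that of one unit, and the latter identified it, for positive multipliers, as the growth rate of the mean. Bernard et al.\ (2025) treat a related fully connected model and leave the influence of network topology open. These analyses are heuristic and concern linear recursions on particular graphs.

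This paper locates the stationarity boundary of the NDAR$(p,q)$ model on arbitrary networks with weak links. Let $\kappa$ be the moment index of an isolated node, let $\phi$ be the total network coefficient in the volatility, and let $n_i$ be the out-degree of node $i$. Define $D$ by requiring the matrix
\[
\big(a_{ij}(\phi/n_i)^{D/2}\big)_{i,j}
\]
to have spectral radius one. The boundary is $D=\kappa$. Thus the network imposes a moment condition, and a single spectral quantity gives its order. The stationary side follows from a drift argument of a familiar kind. The main work is the explosive side, which uses no symmetry, expansion, degree bound or tree approximation. To our knowledge, no nonstationarity result of this kind was available for network volatility models.

Section 2 defines the model, $\kappa$ and $D$. Section 3 states the main results, Section 4 applies them to several network structures, and Section 5 discusses what remains open. All proofs are in the appendix.

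\section{Network double autoregression}

\subsection{Model and notation}

Let $A=(a_{ij})\in\{0,1\}^{N\times N}$ satisfy $a_{ii}=0$ and $n_i=\sum_ja_{ij}\ge1$. It need not be symmetric or irreducible. Let $W$ have entries $w_{ij}=a_{ij}/n_i$ and rows $\bw_i'$. Write $\by_t=(y_{1t},\dots,y_{Nt})'$ and $\bx_t=(y_{1t}^2,\dots,y_{Nt}^2)'$. For $p,q\ge1$, the NDAR$(p,q)$ model is
\begin{equation}\label{model}
y_{it}=\sum_{r=1}^q\beta_ry_{i,t-r}+f_{it}+\eta_{it}\sqrt{h_{it}},
\qquad h_{it}=\sum_{r=1}^q\psi_ry_{i,t-r}^2+g_{it}^2,
\end{equation}
where the \emph{input} $I_{it}=(f_{it},g_{it})$ of node $i$ is
\begin{equation}\label{input}
f_{it}=\sum_{r=1}^p\alpha_r\bw_i'\by_{t-r},\qquad
g_{it}=\Big(\omega+\sum_{r=1}^p\phi_r\bw_i'\bx_{t-r}\Big)^{1/2}.
\end{equation}
Put $\phi=\sum_r\phi_r$, $\psi=\sum_r\psi_r$ and $z_{it}=(y_{it},\dots,y_{i,t-q+1})'$. Fix an arbitrary $K\in(0,\infty)$.

\begin{assumption}\label{as1}
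The $\eta_{it}$ are i.i.d.\ copies of a variable $\eta$ with mean zero, variance one, and a bounded density that is positive almost everywhere.
\end{assumption}

\begin{assumption}\label{as2}
We have $\omega>0$, $\psi_r>0$, $\phi_r\ge0$, $0<\phi\le K$ and $\sum_r\alpha_r^2/\phi_r\le K^2$, with $0/0=0$.
\end{assumption}

Every parameter space allowed by Assumption 2 of Li and Wang (2024) satisfies Assumption \ref{as2} for some $K$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{admissible}
|f_{it}|\le Kg_{it}.
\end{equation}

The model is called \emph{stationary} if it has a strictly stationary solution in which the innovations at time $t$ are independent of the past. It is called \emph{explosive} if $\liminf_tt^{-1}\log\|\by_t\|_\infty>0$ almost surely for all initial values. An explosive model is not stationary.

Constants may depend on $p,q,K$, the coefficients $\beta_r,\psi_r$, the law of $\eta$, and the numbers fixed in the statement at hand. They never depend on $N$, $A$, $\omega$ or the initial values, unless this is stated. Except in Theorem \ref{thm3}, they do not depend on the $\alpha_r$ or $\phi_r$ either. The Euclidean norm is denoted by $|\cdot|$.

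\subsection{Moment index and network dimension}

A node without input follows the DAR recursion without intercept,
\begin{equation}\label{free}
\zeta_t=\sum_{r=1}^q\beta_r\zeta_{t-r}+\eta_t\Big(\sum_{r=1}^q\psi_r\zeta_{t-r}^2\Big)^{1/2},
\qquad Z_t=(\zeta_t,\dots,\zeta_{t-q+1})'.
\end{equation}
The following proposition is a version of the collapsed-chain construction of Cline and Pu (2004).

\begin{proposition}\label{prop}
For each $s\in(0,2]$ there are a number $\lambda(s)$ and a continuous function $V_s$ on $\R^q$, positively homogeneous of degree $s$ and positive away from zero, such that
\[
E[V_s(Z_1)\mid Z_0=z]=e^{s\lambda(s)}V_s(z).
\]
Hence $\lambda(s)=\lim_t(st)^{-1}\log E|Z_t|^s$ for every $Z_0=z\ne0$. The function $\lambda$ is strictly increasing, and it is continuous on $(0,2)$.
\end{proposition}

The \emph{moment index} of a node is
\[
\kappa=\sup\{s\in(0,2]:\lambda(s)<0\},\qquad \sup\emptyset=0 .
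\]
If $q=1$ and $\eta$ is symmetric, then $e^{s\lambda(s)}=E|\beta_1+\sqrt{\psi_1}\,\eta|^s$, so $\kappa$ is the usual tail index capped at two. The range $0<\kappa<2$ is the infinite-variance part of the scalar stationarity region.

The strength of a link from $i$ to $j$ is $(\phi w_{ij})^{1/2}$, and the largest strength is
\[
\epsilon=\max_i(\phi/n_i)^{1/2}.
\]
It is small if $\phi$ is small, and also if all out-degrees are large. For $0\le s\le2$ let
\[
B_s=\big(a_{ij}(\phi/n_i)^{s/2}\big)_{i,j},\qquad \rho(s)=\text{spectral radius of }B_s .
\]
Then $\rho$ is continuous, $\rho(0)\ge1$ and $\rho(2)=\phi$. Comparing entries gives
\begin{equation}\label{steep}
\rho(s')\le\epsilon^{s'-s}\rho(s),\qquad s\le s'.
\end{equation}
Suppose $\epsilon<1$. If $\phi\le1$, the \emph{network dimension} $D$ is the unique solution of
\[
\rho(D)=1,\qquad D\in[0,2].
\]
If $\phi>1$, put $D=2$. The name is borrowed from Mauldin and Williams (1988), where the same equation gives the Hausdorff dimension of a graph-directed construction.

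\section{Strict stationarity and explosion}

\subsection{The boundary on arbitrary networks}

\begin{theorem}\label{thm1}
Let Assumptions \ref{as1} and \ref{as2} hold. For every $\delta>0$ there is $\epsilon_0\in(0,1)$ such that the following statements hold for every $N$, every network and all network coefficients with $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(i)] If $D\le\kappa-\delta$, the model is stationary and geometrically ergodic. At every node, $E|y_{it}|^s<\infty$ for $0<s\le\kappa-\delta$. If $\kappa<2$, then also $E|y_{it}|^s=\infty$ for $s\ge\kappa+\delta$.
\item[(ii)] If $D\ge\kappa+\delta$, the model is explosive. There are constants $v,C>0$ such that, for all initial values,
\begin{equation}\label{growth}
E\|\by_t\|_\infty^{-1/4}\le C\omega^{-1/8}e^{-vt/4},\qquad t\ge1 .
\end{equation}
\item[(iii)] If $\kappa+\delta\le D\le2-\delta$, then for all initial values, almost surely,
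\[
\limsup_{t\to\infty}\Big|\frac1t\log\|\by_t\|_\infty-\lambda(D)\Big|\le\delta .
\]
\end{enumerate}
\end{theorem}

Part (iii) identifies the almost sure growth rate of the network with the growth rate of the $L^D$ norm of one node. By \eqref{growth}, explosion takes place on a time scale that does not grow with $N$. By (i), the moment index of each node stays near $\kappa$ until $D$ enters a vanishing window around the boundary.

\begin{remark}
A heuristic explains the boundary. A shock at a node with $d$ followers reaches each of them multiplied by about $\epsilon$. Each follower then amplifies it by a random factor with tail index $\kappa$. The largest factor has order $d^{1/\kappa}$, so the shock reproduces itself when $d\epsilon^\kappa$ is large. This count ignores the merging of shocks that travel along different routes. It also ignores the fact that extra volatility can stabilize a DAR process. The theorem shows that, with weak links, neither effect moves the boundary on any network.
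\end{remark}

\subsection{The critical network effect}

The next result makes no assumption on $\epsilon$. Let the $\alpha_r$ and $\phi_r$ depend on $\phi\in(0,K]$ in any way compatible with Assumption \ref{as2}. Let $\phi_c(A)$ be the infimum of the values of $\phi$ at which the model is not stationary, with $\phi_c(A)=K$ if there are none. Let $\Gamma_A(s)$ be the spectral radius of $(a_{ij}n_i^{-s/2})$, so that $\rho(s)=\phi^{s/2}\Gamma_A(s)$.

\begin{theorem}\label{thm2}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $0<s_1<\kappa<s_2<2$. There are constants $c,C>0$ such that every network satisfies
\[
c\,\Gamma_A(s_1)^{-2/s_1}\le\phi_c(A)\le C\,\Gamma_A(s_2)^{-2/s_2}.
\]
\end{theorem}

For any family $\mathcal A$ of networks, put
\[
s^*(\mathcal A)=\inf\Big\{s\in(0,2]:\sup_{A\in\mathcal A}\Gamma_A(s)<\infty\Big\}.
\]
Since $\Gamma_A$ is nonincreasing, Theorem \ref{thm2} gives a classification for $0<\kappa<2$. If $\kappa>s^*(\mathcal A)$, some fixed range of positive network effects is stationary on the whole family. If $\kappa<s^*(\mathcal A)$, then $\inf_{A\in\mathcal A}\phi_c(A)=0$.

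\subsection{Fixed parameters and large degrees}

When $\phi$ is fixed and all degrees grow, $D$ tends to two. Theorem \ref{thm1} then gives explosion whenever $\kappa<2$. The next theorem also settles the case $\kappa=2$. Define $b_j$ and $R\in(0,\infty]$ by
\[
\sum_{j\ge0}b_jx^j=\Big(1-\sum_{r=1}^q\beta_rx^r\Big)^{-1},\qquad R=(\phi+\psi)\sum_{j\ge0}b_j^2 .
\]
For the stationary side we need stability of the mean equation, in the form
\begin{equation}\label{mean}
\Big|\sum_{r=1}^p\alpha_rx^r\Big|<\Big|1-\sum_{r=1}^q\beta_rx^r\Big|\quad\text{for all complex }|x|\le1 .
\end{equation}
This holds under the usual network autoregression condition $\sum_r|\alpha_r|+\sum_r|\beta_r|<1$.

\begin{theorem}\label{thm3}
Fix all parameters, and let Assumptions \ref{as1} and \ref{as2} hold. There is $n_0$ such that the following statements hold on every network with $\min_in_i\ge n_0$.
\begin{enumerate}
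\item[(i)] If $R>1$, the model is explosive.
\item[(ii)] If $R<1$ and \eqref{mean} holds, the model has a unique stationary law. It is ergodic, and $\max_iEy_{it}^2\le C\omega$.
\end{enumerate}
\end{theorem}

For the NDAR$(1,1)$ model the boundary $R=1$ is $\beta_1^2+\phi_1+\psi_1=1$, whatever the innovation law. Thus, under \eqref{mean} and away from this boundary, assuming strict stationarity on networks of large degree amounts to assuming a finite variance.

\section{Applications}

In the first three examples, $0<\kappa<2$.

\begin{example}[Constant out-degree]
If $n_i=d$ for all $i$, then $\Gamma_A(s)=d^{1-s/2}$. For $\phi<1$ this gives $D=2\log d/\log(d/\phi)$, and Theorem \ref{thm2} gives
\[
\phi_c(A)=d^{\,1-2/\kappa+o(1)},\qquad d\to\infty .
\]
The error term is uniform over all such networks, including complete graphs, lattices, block networks and random networks. If $\phi=d^{-a}$ with $0<a<2/\kappa-1$, the explosion rate tends to $\lambda(2/(1+a))$.
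\end{example}

\begin{example}[Power-law in-degrees]
In the first two simulation designs of Li and Wang (2024), all out-degrees are at most five, while in-degrees are unbounded. Row sums give $\Gamma_A(s)\le5$. Hence $\phi_c(A)\ge c>0$ for every realization and every $N$. Nodes with very many followers do not destroy the infinite-variance region in these designs.
\end{example}

\begin{example}[Undirected networks]
For the undirected star with $d$ leaves, $\Gamma_A(s)^2=d^{1-s/2}$, so $\phi_c(A)=d^{1/2-1/\kappa+o(1)}$. More generally, let $A$ be symmetric with maximum degree $d$, as in a common-shareholder network. Keeping only the links at a node of degree $d$, and bounding row sums, gives
\[
d^{(1-s)/2}\le\Gamma_A(s)\le d^{1-s/2}.
\]
Therefore, if $\kappa<1$, then $\phi_c$ is bounded away from zero on a family of undirected networks \emph{if and only if their degrees are bounded}. This covers the unit-root case: if $q=1$ and $|\beta_1|\ge1$, then $E|\beta_1\pm\sqrt{\psi_1}\,\eta|>1$, so $\lambda(1)>0$ and $\kappa<1$.
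\end{example}

\begin{example}[Stock returns]
The three fitted models of Li and Wang (2024) have $R\approx0.80$, $0.78$ and $0.66$, and they satisfy \eqref{mean}. These estimates lie on the stationary side of Theorem \ref{thm3}.
\end{example}

\section{Discussion}

The fractional-moment parameter space of the DAR model is not inherited automatically by a network. With weak links, each node needs moments up to the network dimension. At fixed parameters and large degrees, the whole system needs a finite variance.

Several questions remain. First, the results do not resolve the window $|D-\kappa|<\delta$ or the case $R=1$, and no numerical values of $\epsilon_0$ or $n_0$ are given. For strong links, Theorem \ref{thm2} bounds the first loss of stationarity but does not locate it exactly. Second, all nodes here share the same coefficients, and node-specific moment indices may require more than one spectral quantity. Finally, the proof of explosion uses independence of the innovations across nodes. A common market factor may preserve part of the infinite-variance region.

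\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armillotta, M. and Fokianos, K. (2023). Nonlinear network autoregression. \emph{Ann. Statist.} 51, 2526--2552.
\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
\item Bernard, M., Bouchaud, J.-P. and Le Doussal, P. (2025). A mean-field theory for heterogeneous random growth with redistribution. arXiv:2503.23189.
\item Borkovec, M. and Kl\"uppelberg, C. (2001). The tail of the stationary distribution of an autoregressive process with ARCH(1) errors. \emph{Ann. Appl. Probab.} 11, 1220--1241.
\item Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized autoregressive processes. \emph{Ann. Probab.} 20, 1714--1730.
\item Cecconi, F. and Politi, A. (1997). $n$-tree approximation for the largest Lyapunov exponent of a coupled-map lattice. \emph{Phys. Rev. E} 56, 4998.
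\item Cline, D. B. H. and Pu, H. H. (2004). Stability and the Lyapounov exponent of threshold AR-ARCH models. \emph{Ann. Appl. Probab.} 14, 1920--1949.
\item Daido, H. (1984). Coupling sensitivity of chaos. \emph{Prog. Theor. Phys. Suppl.} 79, 75.
\item Derrida, B. and Spohn, H. (1988). Polymers on disordered trees, spin glasses, and traveling waves. \emph{J. Stat. Phys.} 51, 817--840.
\item Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.
\item Krein, M. G. and Rutman, M. A. (1948). Linear operators leaving invariant a cone in a Banach space. \emph{Uspekhi Mat. Nauk} 3, 3--95.
\item Li, T. and Wang, H. (2024). Network double autoregression. arXiv:2412.19251.
\item Ling, S. (2004). Estimation and testing stationarity for double-autoregressive models. \emph{J. R. Stat. Soc. B} 66, 63--78.
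\item Ling, S. (2007). A double AR($p$) model: structure and estimation. \emph{Statist. Sinica} 17, 161--175.
\item Lu, Z. and Jiang, Z. (2001). $L_1$ geometric ergodicity of a multivariate nonlinear AR model with an ARCH term. \emph{Statist. Probab. Lett.} 51, 121--130.
\item Mauldin, R. D. and Williams, S. C. (1988). Hausdorff dimension in graph directed constructions. \emph{Trans. Amer. Math. Soc.} 309, 811--829.
\item Meyn, S. P. and Tweedie, R. L. (1993). \emph{Markov Chains and Stochastic Stability}. Springer.
\item Nelson, D. B. (1990). Stationarity and persistence in the GARCH(1,1) model. \emph{Econometric Theory} 6, 318--334.
\item Takeuchi, K. A., Chat\'e, H., Ginelli, F., Politi, A. and Torcini, A. (2011). Extensive and subextensive chaos in globally coupled dynamical systems. \emph{Phys. Rev. Lett.} 107, 124101.
\item Velasco, D., L\'opez, J. M. and Paz\'o, D. (2021). Nonuniversal large-size asymptotics of the Lyapunov exponent in turbulent globally coupled maps. arXiv:2110.01949.
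\item Zhou, J., Li, D., Pan, R. and Wang, H. (2020). Network GARCH model. \emph{Statist. Sinica} 30, 1723--1740.
\item Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. \emph{Ann. Statist.} 45, 1096--1123.
\end{list}}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix}

Initial values are deterministic unless stated otherwise, and $\F_t$ denotes the information up to time $t$. Constants $c,C$ may change from line to line, and a subscript shows an additional dependence. Assumption \ref{as1} gives
\begin{equation}\label{anti}
\sup_{a\in\R}E|a+\eta|^{-1/2}<\infty,\qquad
\inf_{a\in\R}P(|a+\eta|\ge L)>0\quad\text{for every }L>0 .
\end{equation}
The first bound holds because the density is bounded. The infimum is at least $\min\{P(\eta\ge L),P(\eta\le-L)\}$.

\subsection*{Proof of Proposition \ref{prop}}

Identify a continuous function $V$ on the unit sphere $\mathbb S$ of $\R^q$ with its positively homogeneous extension of degree $s$. Let $TV(z)=E[V(Z_1)\mid Z_0=z]$. By dominated convergence, $T$ maps $C(\mathbb S)$ into itself.

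For $z\ne0$, the vector $Z_q$ has a density $p_z$ that is positive almost everywhere. Translations and dilations are continuous in $L^1$, so the law of $\zeta_1$ is continuous in total variation as a function of $z\neq0$. By induction and dominated convergence, so is the law of $Z_q$. For $z\in\mathbb S$ we have $|Z_q|\le C\prod_{t\le q}(1+|\eta_t|)$, so $|Z_q|^s$ is uniformly integrable. Hence $z\mapsto|\cdot|^sp_z$ is continuous from $\mathbb S$ into $L^1(\R^q)$.

It follows that $T^q$ is compact, by the Arzel\`a--Ascoli theorem. It also maps nonzero nonnegative functions to strictly positive ones. By Krein and Rutman (1948), such an operator has a simple positive eigenvalue with a strictly positive eigenfunction $V_s$. The function $TV_s$ lies in the same eigenspace, so $TV_s=e^{s\lambda(s)}V_s$ for some $\lambda(s)$.

Since $V_s(z)$ is comparable to $|z|^s$, the moment $E|Z_t|^s$ is comparable to $e^{s\lambda(s)t}|z|^s$, uniformly in $t$. By H\"older's inequality, $\lambda$ is nondecreasing and $s\lambda(s)$ is convex. This gives continuity on $(0,2)$.

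Suppose $\lambda(s)=\lambda(s')$ with $s<s'$. The positive martingale $M_t=e^{-s\lambda(s)t}V_s(Z_t)$ is then bounded in $L^{s'/s}$, so with positive probability it has a finite positive limit. But \eqref{anti} gives $P(M_{t+1}\ge2M_t\mid\F_t)\ge c>0$. Thus $M_{t+1}\ge2M_t$ infinitely often almost surely, a contradiction. \qed

\subsection*{Proof of Theorem \ref{thm1}}

Six lemmas come first. Lemma \ref{L1} shows that a deterministic input cannot slow the growth of moments, and Lemma \ref{L2} gives the stationary side. Lemmas \ref{L3} and \ref{L4} show that, over a fixed horizon, the actual inputs may be treated as deterministic. Lemmas \ref{L5} and \ref{L6} turn this into almost sure growth.

A \emph{driven node} starts from $Z_0=z$ and follows
\begin{equation}\label{driven}
\zeta_t=\sum_r\beta_r\zeta_{t-r}+f_t+\eta_t\sqrt{h_t},\qquad h_t=\sum_r\psi_r\zeta_{t-r}^2+g_t^2 ,
\end{equation}
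where the input $I=(I_t)_{t\ge1}=(f_t,g_t)_{t\ge1}$ satisfies $|f_t|\le Kg_t$. For a deterministic input and a given $s$, define
\[
F_t(z,I)=E|\zeta_t|^s .
\]
This depends only on $z,I_1,\dots,I_t$. If two driven nodes share the innovation $\eta_t$, then
\begin{equation}\label{lip}
|\zeta_t-\zeta_t^*|\le C(1+|\eta_t|)\big(|Z_{t-1}-Z_{t-1}^*|+|I_t-I_t^*|\big).
\end{equation}
Suppose they share $z$ and all innovations, and that their inputs are predictable. By induction, for $t\le k$,
\begin{equation}\label{lip2}
E\zeta_t^2\le C_k\Big(|z|^2+\sum_{r\le k}E|I_r|^2\Big),\qquad
E(\zeta_t-\zeta_t^*)^2\le C_k\sum_{r\le k}E|I_r-I_r^*|^2 .
\end{equation}

\begin{lemma}\label{L1}
Let $s\in(0,2]$ and let the input be deterministic.
\begin{enumerate}
\item[(i)] For every $\tau>0$, $\ |EV_s(Z_1)-e^{s\lambda(s)}V_s(z)|\le\tau V_s(z)+C_\tau g_1^s$.
\item[(ii)] For every $v<\lambda(s)$ there is $c>0$ such that $F_k(z,I)\ge ce^{svk}|z|^s$ for all $k\ge1$, $z$ and $I$.
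\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map $(z,f_1,g_1)\mapsto EV_s(Z_1)$ is continuous and positively homogeneous of degree $s$. It equals $e^{s\lambda(s)}V_s(z)$ at zero input. By uniform continuity, there is $\tau'>0$ such that the difference is at most $\tau V_s(z)$ when $g_1\le\tau'|z|$. When $g_1>\tau'|z|$, both terms are at most $C_\tau g_1^s$.

(ii) Assume $z\ne0$. Fix $\mu\in(e^{sv},e^{s\lambda(s)})$ and put
\[
G=\max\big\{|z|,\ g_1e^{-v},\dots,g_ke^{-vk}\big\}.
\]
There is a deterministic $l\in\{1,\dots,k\}$ with $\sqrt{h_l}\ge cGe^{vl}$: take $l=1$ if $G=|z|$, and a maximizing index otherwise. By \eqref{anti}, for each $L$ the event $\{V_s(Z_l)\ge LG^se^{svl}\}$ has probability at least some $c_L>0$.

Iterating (i) and using $g_t\le Ge^{vt}$ gives
\[
E[V_s(Z_k)\mid\F_l]\ge\mu^{k-l}\Big\{V_s(Z_l)-CG^se^{svl}\sum_{j\ge1}(e^{sv}/\mu)^j\Big\}.
\]
Choose $L=1+C\sum_{j\ge1}(e^{sv}/\mu)^j$, which does not depend on $k$. On the event above, the right side is at least $G^se^{svk}$. Since $V_s\ge0$, we obtain $EV_s(Z_k)\ge ce^{svk}|z|^s$. This also holds for $k=0$. Finally, \eqref{anti} gives $F_k(z,I)\ge cEh_k^{s/2}\ge cEV_s(Z_{k-1})$.
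\end{proof}

For a nonzero vector $u\ge0$, write
\[
U_t=\sum_iu_i|y_{it}|^s .
\]
Let $m=\max(p,q)$. The state $(\by_t,\dots,\by_{t-m+1})$ is a Feller chain whose $m$-step transition has an almost everywhere positive density. It is therefore Lebesgue-irreducible and aperiodic, and compact sets are petite (Meyn and Tweedie, 1993, Chapter 6). For such a chain, suppose a continuous $\mathcal V\ge0$ with compact sublevel sets satisfies $E[\mathcal V_{t+1}\mid\F_t]\le a\mathcal V_t+b$ with $a<1$. Then the chain is geometrically ergodic and $\mathcal V$ is integrable under its stationary law (ibid., Theorems 14.0.1 and 15.0.1).

\begin{lemma}\label{L2}
Let $s\in(0,2]$ and $v>\lambda(s)$. There is $\varrho_1>0$ such that the following hold whenever $\rho(s)\le\varrho_1$. If $v<0$, the model is stationary and geometrically ergodic, with finite moments of order $s$. If $v>0$, then $\limsup_tt^{-1}\log\|\by_t\|_\infty\le v$ almost surely.
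\end{lemma}

\begin{proof}
Take $\varrho_1\le1$. The vector $u'=\bm1'\sum_{l\ge0}(2\varrho_1)^{-l}B_s^l$ is strictly positive and satisfies $u'B_s\le2\varrho_1u'$. Since $x^{s/2}$ is subadditive,
\[
\sum_iu_ig_{i,t+1}^s\le\omega^{s/2}u'\bm1+2\varrho_1\sum_{r=0}^{p-1}U_{t-r}.
\]
Fix $\mu\in(e^{s\lambda(s)},e^{sv})$ and put $S_t=\sum_iu_iV_s(z_{it})$. Lemma \ref{L1}(i), applied conditionally on $\F_t$, gives
\[
E[S_{t+1}\mid\F_t]\le\mu S_t+C\varrho_1\sum_{r=0}^{p-1}U_{t-r}+b ,
\]
where $b<\infty$ may depend on $u$ and $\omega$. Let $\mathcal V_t=S_t+\sqrt{\varrho_1}\sum_{r=1}^{p-1}\mu^rU_{t-r}$. Since $U_t\le CS_t$,
\[
E[\mathcal V_{t+1}\mid\F_t]\le(\mu+C\sqrt{\varrho_1})\mathcal V_t+b\le e^{sv}\mathcal V_t+b
\]
for small $\varrho_1$. On a given network, $\mathcal V_t$ is comparable to the $s$th power of the norm of the state. This proves the claim for $v<0$. For $v>0$ we get $E\mathcal V_t=O(e^{svt})$, and the claim follows from Markov's inequality and the Borel--Cantelli lemma.
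\end{proof}

Define a deterministic array by $\bar x_{it}=y_{it}^2$ for $t\le0$ and
\begin{equation}\label{skeleton}
\bar x_{it}=\omega+\sum_r\phi_r\sum_jw_{ij}\bar x_{j,t-r}+\sum_r\psi_r\bar x_{i,t-r},\qquad t\ge1 .
\end{equation}
Put $\bar U_t=\sum_iu_i\bar x_{it}^{s/2}$ and $\chi=1/(2s)$. Note that
\begin{equation}\label{mono}
\bar x_{i,t+1}\ge\psi_1\bar x_{it}\quad(t\ge0),\qquad \bar x_{i1}\ge c|z_{i0}|^2 .
\end{equation}

\begin{lemma}\label{L3}
For $t\ge1$,
\[
Ey_{it}^2+Eh_{it}\le C^t\bar x_{it},\qquad E(y_{it}^2/\bar x_{it})^{-1/4}\le C^t,\qquad E(U_t/\bar U_t)^{-\chi}\le C^t .
\]
If $U_0>0$, then also $E(U_t/U_0)^{-\chi}\le C^t$.
\end{lemma}

\begin{proof}
By \eqref{admissible} and \eqref{anti},
\[
E[y_{it}^2\mid\F_{t-1}]\le Ch_{it},\qquad E[|y_{it}|^{-1/2}\mid\F_{t-1}]\le Ch_{it}^{-1/4}.
\]
The ratio $h_{it}/\bar x_{it}$ is a convex combination, with deterministic weights, of $1$ and the ratios $y_{jr}^2/\bar x_{jr}$ with $1\le r<t$. The first two bounds follow by induction and Jensen's inequality. The third follows because $U_t/\bar U_t$ is a convex combination of the variables $(y_{it}^2/\bar x_{it})^{s/2}$. The last follows from \eqref{mono}.
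\end{proof}

Let $I_i=(I_{it})_{t\ge1}$ be the realized input of node $i$, and define
\begin{equation}\label{err}
\Er_t=U_t-\sum_iu_iF_t(z_{i0},I_i).
\end{equation}
Here the random input is substituted into the deterministic function $F_t$. The next lemma controls the resulting error. Its proof combines two standard devices, cavity resampling and decoupling by a random partition.

\begin{lemma}\label{L4}
Fix $s\in(0,2)$, $k\ge1$ and $\tau>0$. There are $\epsilon_0,\tau_0>0$ such that the following hold for $\epsilon\le\epsilon_0$, all initial values and $1\le t\le k$.
\begin{enumerate}
\item[(i)] For every $i$, $\ \big|E|y_{it}|^s-EF_t(z_{i0},I_i)\big|\le\tau\bar x_{ik}^{s/2}$.
\item[(ii)] If $u$ and $M$ satisfy $\bar U_k\le M$ and $\max_iu_i\bar x_{ik}^{s/2}\le\tau_0M$, then $E|\Er_t|\le\tau M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $d_i=\bar x_{ik}$. By \eqref{mono} and Lemma \ref{L3}, each of $|z_{i0}|^2$, $\bar x_{it}$, $Ey_{it}^2$ and $E|I_{it}|^2$ is at most $C_kd_i$ for $1\le t\le k$.

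\emph{Step 1: resampling.} Give the nodes independent uniform colours from $\{1,\dots,H\}$, independently of the innovations. Take an independent copy $(\eta_{it}^*)$ of the innovations. For each colour $a$, let $y^a$ solve \eqref{model} with the same initial values, using $\eta^*$ at nodes of colour $a$ and $\eta$ elsewhere. Given the colouring, $y^a$ has the law of $y$.

Fix $i$. Let $y^{(i)}$ be the system belonging to the colour of $i$, and let $I^{(i)}_{jt}$ be its inputs. By \eqref{input} and Assumption \ref{as2},
\begin{equation}\label{inputlip}
|I_{jt}-I_{jt}^{(i)}|^2\le(K^2+1)\sum_r\phi_r\sum_lw_{jl}\big(y_{l,t-r}-y_{l,t-r}^{(i)}\big)^2 .
\end{equation}
Put $\Delta_{jt}=E(y_{jt}-y_{jt}^{(i)})^2$, where the expectation includes the colouring. Then $\Delta_{jt}=0$ for $t\le0$, and $\Delta_{it}\le C_kd_i$.

A node $j\ne i$ has the colour of $i$ with probability $1/H$. By Lemma \ref{L3}, this event contributes at most $C_k\bar x_{jt}/H$ to $\Delta_{jt}$. On its complement, both systems use $\eta_{jt}$. Hence \eqref{lip} and \eqref{inputlip} give
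\[
\Delta_{jt}\le C\Big(\sum_r\phi_r\sum_lw_{jl}\Delta_{l,t-r}+\sum_r\psi_r\Delta_{j,t-r}\Big)+\frac{C_k\bar x_{jt}}H,\qquad j\ne i .
\]
The terms with $l=i$ contribute at most $C_k\phi w_{ji}d_i\le C_k\epsilon^2d_i$. Induction on $t$, using \eqref{skeleton} and $\phi\le K$, now yields
\[
\Delta_{jt}\le C_k\big(\bar x_{jt}/H+\epsilon^2d_i\big),\qquad j\ne i,\quad t\le k .
\]
Write $\tilde I_{it}=I_{it}^{(i)}$. Since $w_{ii}=0$, inserting the last bound in \eqref{inputlip} with $j=i$ gives
\begin{equation}\label{close}
E|I_{it}-\tilde I_{it}|^2\le C_k(H^{-1}+\epsilon^2)d_i .
\end{equation}

\emph{Step 2: replacing the inputs.} Let $\tilde y_{it}$ be the driven node with initial state $z_{i0}$, the original innovations $\eta_{it}$, and input $\tilde I_i$. Both $I_i$ and $\tilde I_i$ are predictable in the filtration generated by the colouring, $\eta$ and $\eta^*$. Factoring a difference of squares and using the Cauchy--Schwarz inequality shows that
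\[
E\big||X|^s-|X^*|^s\big|\le\|X-X^*\|_{L^2}^{s/2}\big(\|X\|_{L^2}^{s/2}+\|X^*\|_{L^2}^{s/2}\big).
\]
Together with \eqref{lip2} and \eqref{close}, this gives
\begin{equation}\label{replace}
\begin{split}
E\big||y_{it}|^s-|\tilde y_{it}|^s\big|&+E\big|F_t(z_{i0},I_i)-F_t(z_{i0},\tilde I_i)\big|\\
&\le C_k(H^{-1}+\epsilon^2)^{s/4}d_i^{s/2}.
\end{split}
\end{equation}
For the second term, apply the same bounds to two driven nodes with inputs $I_i$ and $\tilde I_i$ and a common fresh sequence of innovations. Fix $H$ and $\epsilon_0$ so that the right side of \eqref{replace} is at most $\tau d_i^{s/2}/2$.

\emph{Step 3: conditional independence.} Let $X_i=|\tilde y_{it}|^s-F_t(z_{i0},\tilde I_i)$. The system $y^a$ does not use the original innovations of the nodes of colour $a$. Thus, given the colouring and $y^a$, the variables $X_i$ of colour $a$ are independent and centred. With \eqref{replace}, this proves (i).

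Let $\nu=\min(2,2/s)>1$. Then $E|X_i|^\nu\le C_kd_i^{s\nu/2}$. Independent centred variables satisfy $E|\sum\xi_i|^\nu\le2\sum E|\xi_i|^\nu$ for $1\le\nu\le2$ (von Bahr and Esseen, 1965). Applying this conditionally to each colour gives
\[
E\Big|\sum_iu_iX_i\Big|\le HC_k\Big\{\sum_i(u_id_i^{s/2})^\nu\Big\}^{1/\nu}\le HC_k\tau_0^{1-1/\nu}M .
\]
For small $\tau_0$ this is at most $\tau M/2$. Adding \eqref{replace} with weights $u_i$ proves (ii).
\end{proof}

\begin{lemma}\label{L5}
Fix $s\in(0,2)$, $0<v<v_1$ and $C_0<\infty$. There are $\epsilon_0,\varrho_0>0$ with the following property. Suppose that $\epsilon\le\epsilon_0$ and that a probability vector $u$ satisfies $u'B_s\ge\varrho_0u'$. Suppose also that, for all initial values with $U_0>0$, there is a random variable $Y>0$ with $EY^{-\chi}\le C_0$ and
\begin{equation}\label{hyp}
U_k\ge e^{sv_1k}\Big(YU_0-\sum_{t=1}^k|\Er_t|\Big),\qquad k\ge1 .
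\end{equation}
Then, for all initial values, \eqref{growth} holds with this $v$, and $\liminf_tt^{-1}\log\|\by_t\|_\infty\ge v$ almost surely.
\end{lemma}

\begin{proof}
We find a block length $n=k+p$ such that, whenever $U_0>0$,
\begin{equation}\label{block}
E(U_n/U_0)^{-\chi/2}\le e^{-vn/4}.
\end{equation}
The constants are chosen in the order $k$, $L$, $\tau$, and finally $\epsilon_0,\varrho_0$. While proving \eqref{block}, we rescale $u$ so that $U_0=1$.

\emph{Case 1: $\bar U_n\ge L$.} Lemma \ref{L3} gives $EU_n^{-\chi/2}\le C^nL^{-\chi/2}$. For any given $k$, choose $L$ so large that \eqref{block} follows.

\emph{Case 2: $\bar U_n<L$.} By \eqref{mono}, $\bar U_k\le M:=\psi_1^{-ps/2}L$. Choose $r$ with $\phi_r\ge\phi/p$. For all $i$ and $j$,
\[
\bar x_{in}\ge\psi_1^{p-r}\bar x_{i,k+r}\ge c\,\phi w_{ij}\bar x_{jk}.
\]
Raise this to the power $s/2$ and sum over $i$ with weights $u_i$. For every $j$, we get
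\[
L>\bar U_n\ge c\,(u'B_s)_j\,\bar x_{jk}^{s/2}\ge c\varrho_0\,u_j\bar x_{jk}^{s/2}.
\]
So no single node carries much weight. Given $\tau$, Lemma \ref{L4}(ii) applies once $\varrho_0$ is large and $\epsilon_0$ is small, and then $\sum_{t\le k}E|\Er_t|\le k\tau M$.

Let $\mathcal B=\{\sum_{t\le k}|\Er_t|>Y/2\}$. Splitting according to whether $Y\le\sqrt\tau$ gives
\[
P(\mathcal B)\le C_0\tau^{\chi/2}+2kM\sqrt\tau .
\]
Outside $\mathcal B$ we have $U_k\ge e^{sv_1k}Y/2$. On $\mathcal B$ we use the Cauchy--Schwarz inequality and Lemma \ref{L3}. Thus
\[
EU_k^{-\chi/2}\le(2^\chi C_0)^{1/2}e^{-v_1k/4}+\{C^kP(\mathcal B)\}^{1/2}.
\]
Choose $\tau$ so that the last term is at most $e^{-v_1k/4}$. The Markov property and Lemma \ref{L3}, applied over $p$ further steps, give
\[
EU_n^{-\chi/2}\le C_1e^{-v_1k/4},
\]
where $C_1$ does not depend on $k$, $L$ or $\tau$. Since $v_1>v$, we can fix $k$ at the outset so that $C_1e^{-v_1k/4}\le e^{-v(k+p)/4}$. This proves \eqref{block}.

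Return to the normalization $\sum_iu_i=1$. Almost surely $U_t>0$ for all $t\ge1$. Iterate \eqref{block} from time one, using Lemma \ref{L3} for the last incomplete block and for the first step. Since $\bar U_1\ge\omega^{s/2}$,
\[
EU_t^{-\chi/2}\le Ce^{-vt/4}EU_1^{-\chi/2}\le C\omega^{-1/8}e^{-vt/4}.
\]
Now \eqref{growth} follows from $U_t\le\|\by_t\|_\infty^s$. Markov's inequality and the Borel--Cantelli lemma give the almost sure bound.
\end{proof}

\begin{lemma}\label{L6}
Let $s\in(\kappa,2)$ and $0<v<\lambda(s)$. There are $\epsilon_0,\varrho_0>0$ such that the conclusions of Lemma \ref{L5} hold whenever $\epsilon\le\epsilon_0$ and $\rho(s)\ge\varrho_0$.
\end{lemma}

\begin{proof}
Since $B_s$ is nonnegative, there is a probability vector $u$ with $u'B_s=\rho(s)u'$. Fix $v_1\in(v,\lambda(s))$. Lemma \ref{L1}(ii) holds for every admissible input, hence for the realized inputs. By \eqref{err},
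\[
U_k\ge ce^{sv_1k}U_0-|\Er_k|.
\]
This implies \eqref{hyp} with $Y=c$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
By \eqref{steep}, for $s\in[0,2]$,
\begin{equation}\label{sides}
\rho(s)\le\epsilon^{s-D}\quad\text{if }s>D,\qquad \rho(s)\ge\epsilon^{s-D}\quad\text{if }s<D .
\end{equation}

(i) Take $s=\kappa-\delta/2$. Then $\lambda(s)<0$ and $\rho(s)\le\epsilon^{\delta/2}$. For small $\epsilon_0$, Lemma \ref{L2} gives stationarity, geometric ergodicity and the finite moments.

If $\kappa<2$, now take $s\in(\kappa,2)$ with $s\le\kappa+\delta$. By Lemma \ref{L1}(ii), there is $k$ with $F_k(z,I)\ge4|z|^s$ for all $z$ and $I$. By Lemma \ref{L3} and Jensen's inequality, $E|y_{ik}|^s\ge c_k\bar x_{ik}^{s/2}$. Lemma \ref{L4}(i) with $\tau=c_k$ then gives, for small $\epsilon_0$ and all initial values,
\[
2E|y_{ik}|^s\ge EF_k(z_{i0},I_i)\ge4|y_{i0}|^s .
\]
Integrating over the stationary law yields $E|y_{it}|^s\ge2E|y_{it}|^s$. This moment is positive, so it is infinite.

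(ii) Take $s=\kappa+\delta/2<2$. Then $\rho(s)\ge\epsilon^{-\delta/2}$, and Lemma \ref{L6} applies for small $\epsilon_0$.

(iii) Take an equally spaced finite grid on $[\kappa+\delta/2,\,2-\delta/2]$, with mesh $\delta'\le\delta/4$ so small that $\lambda$ varies by at most $\delta/2$ over any two adjacent cells. There are grid points $s_-<D<s_+$ with $\delta'\le|s_\pm-D|\le2\delta'$. By \eqref{sides}, $\rho(s_+)\le\epsilon^{\delta'}$ and $\rho(s_-)\ge\epsilon^{-\delta'}$. Apply Lemma \ref{L2} at $s_+$ and Lemma \ref{L6} at $s_-$, with positive values of $v$ within $\delta/2$ of $\lambda(s_+)$ and $\lambda(s_-)$ respectively. The grid is finite, so one $\epsilon_0$ serves for all $D$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm2}}

By Lemma \ref{L2}, the model is stationary whenever $\phi^{s_1/2}\Gamma_A(s_1)\le\varrho_1$. Since $\Gamma_A(s_1)\ge1$, the lower bound holds with $c=\min(K,\varrho_1^{2/s_1})$.

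Take $\epsilon_0,\varrho_0$ from Lemma \ref{L6} at $s_2$. Put $\phi^*=\{\varrho_0/\Gamma_A(s_2)\}^{2/s_2}$ and $c_0=\min(K,\epsilon_0^2)$. If $\phi^*\le c_0$, then at $\phi=\phi^*$ we have $\epsilon\le\epsilon_0$ and $\rho(s_2)=\varrho_0$. The model is explosive there, so $\phi_c(A)\le\phi^*$. If $\phi^*>c_0$, then $\phi_c(A)\le K\le(K/c_0)\phi^*$. \qed

\subsection*{Proof of Theorem \ref{thm3}}

\begin{lemma}\label{L7}
If $R>1$, there are $s\in(0,2)$, $\ell\ge1$ and $c_0,\dots,c_{\ell-1}\ge0$ such that $\vartheta:=\phi^{s/2}\sum_lc_l>1$ and
\[
F_t(z,I)\ge\sum_{l=0}^{\ell-1}c_l\,g_{t-l}^s\qquad\text{for all }t\ge\ell,\ z\text{ and }I .
\]
\end{lemma}

\begin{proof}
For deterministic input, $\zeta_t$ is a constant plus $\sum_{r=1}^tb_{t-r}\eta_r\sqrt{h_r}$, whose terms are centred and orthogonal. Setting $\psi_j=0$ for $j>q$, we obtain
\[
E\zeta_t^2\ge\sum_{r=1}^tb_{t-r}^2\Big(g_r^2+\sum_{1\le j<r}\psi_jE\zeta_{r-j}^2\Big).
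\]
Let $Q(x)=\sum_jb_j^2x^j$, and define $\bar c_l\ge0$ by the formal power series
\[
\sum_l\bar c_lx^l=Q(x)\sum_{j\ge0}\Big\{Q(x)\sum_r\psi_rx^r\Big\}^j .
\]
The sequence $\sum_{l<t}\bar c_lg_{t-l}^2$ satisfies the preceding recursion with equality. By induction, it is a lower bound for $E\zeta_t^2$. The sum of all $\bar c_l$ equals $Q(1)/\{1-\psi Q(1)\}$ if $\psi Q(1)<1$, and is infinite otherwise. Since $R>1$, we can choose $\ell$ so that $\bar C=\sum_{l<\ell}\bar c_l$ satisfies $\phi\bar C>1$.

By conditioning at time $t-\ell$, it suffices to treat $t=\ell$. Put $\sigma^2=|z|^2+\sum_{r\le\ell}g_r^2$, and assume $\sigma>0$. We have
\[
|\zeta_\ell|\le C_\ell\,\sigma\prod_{r\le\ell}(1+|\eta_r|).
\]
Also $E\zeta_\ell^2\ge\sigma^2/C_\ell$, because $E\zeta_r^2\ge Eh_r\ge\psi_1E\zeta_{r-1}^2+g_r^2$ and $h_1\ge c|z|^2+g_1^2$. Hence all the variables $\zeta_\ell/\|\zeta_\ell\|_{L^2}$ are dominated by one square-integrable variable. By dominated convergence,
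\[
e(s):=\inf_{z,I}\frac{E|\zeta_\ell|^s}{(E\zeta_\ell^2)^{s/2}}\longrightarrow1\qquad\text{as }s\uparrow2 .
\]
Choose $s<2$ with $e(s)(\phi\bar C)^{s/2}>1$. By concavity of $x^{s/2}$, the claim holds with $c_l=e(s)\bar C^{s/2-1}\bar c_l$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
(i) Take $s,\ell,\vartheta$ from Lemma \ref{L7}, and a probability vector $u$ with $u'W=u'$. Since $w_{ij}\le1/n_0$,
\begin{equation}\label{dense}
u'B_s\ge\phi^{s/2}n_0^{1-s/2}u',\qquad\epsilon^2\le\phi/n_0 .
\end{equation}
Concavity and $u'W=u'$ give $\sum_iu_ig_{it}^s\ge\phi^{s/2}\sum_r(\phi_r/\phi)U_{t-r}$. Put $J=\ell+p$. By Lemma \ref{L7} and \eqref{err},
\[
U_t\ge\vartheta\min_{1\le j\le J}U_{t-j}-|\Er_t|,\qquad t>J .
\]
Define $v_1>0$ by $e^{sv_1J}=\vartheta$. Then
\[
e^{-sv_1t}U_t\ge\min_{1\le j\le J}e^{-sv_1(t-j)}U_{t-j}-|\Er_t|,\qquad t>J .
\]
By induction, \eqref{hyp} holds with $Y=\min_{1\le t\le J}e^{-sv_1t}U_t/U_0$. Lemma \ref{L3} bounds $EY^{-\chi}$ by a constant. By \eqref{dense}, Lemma \ref{L5} applies for large $n_0$, so the model is explosive.

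(ii) By \eqref{mean}, the function
\[
\Big(1-\sum_r\beta_rx^r-\xi\sum_r\alpha_rx^r\Big)^{-1}=\sum_{j,l\ge0}b_{jl}x^j\xi^l
\]
is analytic in a neighbourhood of the closed unit bidisc. Hence $\bar b_j=\sum_l|b_{jl}|$ is summable, and $b_{j0}=b_j$. Put $\Psi_j=\sum_lb_{jl}W^l$.

Every entry of $W^l$ is at most $1/n_0$ for $l\ge1$. So the entries of $\Psi_j-b_j\mathrm{Id}$ are at most $\bar b_j/n_0$ in absolute value, and its absolute row sums are at most $\bar b_j$. Therefore, for every $i$,
\[
\sum_{j\ge0}\sum_{l=1}^N(\Psi_j)_{il}^2\le\Sigma:=\sum_jb_j^2+\frac3{n_0}\sum_j\bar b_j^2 .
\]
Since $R<1$, we have $(\phi+\psi)\Sigma<1$ for large $n_0$.

Start the model from zero. Then $\by_t=\sum_{j<t}\Psi_j\bm e_{t-j}$, where the variables $e_{it}=\eta_{it}\sqrt{h_{it}}$ are orthogonal across $i$ and $t$. Thus $m_t=\max_{i,\,r\le t}Ey_{ir}^2$ satisfies $m_t\le\Sigma\{\omega+(\phi+\psi)m_{t-1}\}$, and
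\[
\sup_tm_t\le\frac{\Sigma\,\omega}{1-(\phi+\psi)\Sigma}.
\]
The time averages of the laws of the state are therefore tight. By the Feller property, any limit point is invariant, and by Fatou's lemma it obeys the same second-moment bound. Irreducibility makes the invariant law unique, and hence ergodic.
\end{proof}

\end{document}
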